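\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{The best isotropic Gaussian encryption\\ uses at most two consecutive degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fyodorov's encryption model a signal on the sphere in $\mathbb{R}^N$ is encoded by $M\approx\mu N$ independent copies of an isotropic Gaussian field, and is received with Gaussian noise of variance $\gamma$. We find, for $N\to\infty$, the largest mean squared overlap $q_*(\gamma)$ between signal and estimator that can be obtained with any decoder and any such field of variance at most one. The covariance of the field may depend on $N$. The answer is explicit, and is approached by random polynomials containing at most two consecutive degrees. Linear encryption is optimal exactly when $\gamma\ge\mu-1$. For $\mu>1$ and $\gamma\to0$ we get $1-q_*\sim e^{-1}\left(\frac{\mu}{\mu-1}\right)^{\mu}\gamma^\mu$. This is much smaller than the distortion of order $\gamma$ of the linear-quadratic family, but it exceeds Shannon's limit by a constant factor. In the same limit the least-square decoder attains the optimal constant. For $\mu>1$ we also determine which qualities are compatible with zero overlap for an eavesdropper on a noisier channel, and show that at weak noise this requirement costs nothing. The proofs do not use the replica trick. The decoders are not claimed to be computationally efficient.
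\end{abstract}

\section{Introduction}

This paper concerns the model of noisy encryption introduced by Fyodorov \cite{F}. After rescaling, a signal is a point $\s$ of the unit sphere $\Sp\subset\mathbb{R}^N$. The key consists of $M=\lfloor\mu N\rfloor$ independent centred Gaussian fields $V=(V_1,\dots,V_M)$ on $\Sp$, where $\mu>0$ is the redundancy, and
\begin{equation}\label{cov}
\E\,V_k(\x)V_l(\x')=\delta_{kl}\,\Phi_N\big((\x,\x')\big),\qquad \Phi_N(1)\le1 .
\end{equation}
Here $(\cdot,\cdot)$ is the Euclidean inner product. The recipient knows the key and observes
\begin{equation}
\z=V(\s)+\bb,\qquad \bb\sim\mathcal N(\mathbf 0,\gamma\mathbf 1_M),\quad\gamma>0 .
\end{equation}
The bound on $\Phi_N(1)$ is a power constraint, and at full power $\gamma$ is the noise-to-signal ratio. By an {\it encryption} we mean any sequence of continuous functions $\Phi_N$ for which (\ref{cov}) is a covariance on $\Sp$. We always take jointly measurable versions of the fields. The encryptions of \cite{F} are the power series $\sum_n c_nt^n$ with $c_n\ge0$ independent of $N$.

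We take $\s$ uniform on $\Sp$ and independent of the key and the noise. The {\it quality} of an encryption is
\begin{equation}\label{Q}
Q_N(\gamma)=\sup_{\hat\x}\ \E\,(\hat\x,\s)^2 ,
\end{equation}
where the supremum is over all decoders $\hat\x=\hat\x(\z,V)\in\Sp$. We call $1-Q_N$ the distortion. The square in (\ref{Q}) allows for the sign ambiguity of even encryptions. A decoder can be symmetrized by a random rotation, so $Q_N$ is also the best quality that can be guaranteed for every fixed signal.

In \cite{F} the overlap achieved by the least-square decoder was computed by the replica method, and the result was worked out for the linear-quadratic family $\Phi(t)=c_1t+c_2t^2$. Purely quadratic encryption was predicted to have a noise threshold above which the overlap vanishes, and this was proposed as a protection against eavesdroppers. The covariance, however, is for the sender to choose. We ask how much can be gained by choosing it well, that is, we ask for
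\begin{equation}\label{qstar}
q_*(\gamma)=\sup_{(\Phi_N)}\ \limsup_{N\to\infty}Q_N(\gamma).
\end{equation}

The classical benchmark is Shannon's \cite{Sh59}: the least asymptotic distortion over arbitrary encoders of unit power is $(1+1/\gamma)^{-\mu}$. It is also classical that stretching the signal space suppresses weak noise, until distant parts of its image come close together and decoding breaks down \cite{Sh49,Ziv,FR}. Random linear encoders were compared with the optimal ones in \cite{WV}, and the landscape of random linear least squares on the sphere was studied in \cite{FT}. The work closest to ours is that of Bereyhi, Loureiro, Krzakala, M\"uller and Schulz-Baldes \cite{B1,B2}, who applied the replica method to Bayesian decoding in Fyodorov's model with {\it binary} signals. In the spirit of Sourlas \cite{So}, they concluded that strictly nonlinear Gaussian fields reach Shannon's limit. We shall see that for the continuous signals of \cite{F} no isotropic Gaussian field does. To our knowledge (\ref{qstar}) has not been evaluated before, even heuristically.

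\subsection{Main Results}

For $q\in(0,1)$ put
\begin{equation}\label{defs}
h(q)=\left[e^{q}(1-q)\right]^{1/\mu},\quad
\kappa(q)=\frac{\mu(1-q)}{q^2},\quad
\rho(q)=\frac{q(\mu-q)}{\mu(1-q)},\quad
\theta(q)=\frac{h(q)}{\kappa(q)\,[1-h(q)]}.
\end{equation}
Write a real number $\delta\ge1$ as $\delta=d+\alpha$, with $d$ an integer and $0\le\alpha<1$. Let $\ell_\delta(y)=(1-\alpha)y^d+\alpha y^{d+1}$, and define
\begin{equation}\label{twodeg}
\Phi_{q,\delta}(t)=\frac{\ell_\delta(t/q)}{\ell_\delta(1/q)},\qquad
S(q,\delta)=\frac{1+\kappa(q)\,\delta}{\ell_\delta(1/q)}-1 .
\end{equation}
Thus $\Phi_{q,\delta}$ is a covariance of unit power containing only the degrees $d$ and $d+1$. Finally, for $\mu>1$ (when $\theta>2$, as shown below) set
\begin{equation}\label{Gamma}
\delta_*(q)=\min\left\{\theta(q),\lceil\rho(q)\rceil\right\},\qquad \Gamma(q)=S\big(q,\delta_*(q)\big).
\end{equation}

\medskip
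\noindent{\bf Proposition 1}: {\it If $\mu\le1$, the linear encryption $\Phi(t)=t$ is optimal for every $\gamma>0$, and $q_*$ is the root in $(0,1)$ of $(1-q)(\mu-q)=\gamma q$. If $\mu>1$, the following hold.
\begin{enumerate}
\item[(i)] The function $\Gamma$ is a continuous decreasing bijection of $(0,1)$ onto $(0,\infty)$, and
\[ q_*(\gamma)=\Gamma^{-1}(\gamma). \]
For each $0<q<q_*(\gamma)$ the fixed covariance $\Phi_{q,\delta_*(q)}$ gives $\liminf Q_N(\gamma)\ge q$.
\item[(ii)] If $\rho(q_*)$ is not an integer, every encryption with $Q_N(\gamma)\to q_*$ satisfies $\Phi_N\to\Phi_{q_*,\delta_*(q_*)}$ on $(-1,1)$.
\item[(iii)] At every noise level
\begin{equation}\label{gap}
\frac{1-q_*}{(1+1/\gamma)^{-\mu}}\ \ge\ e^{-q_*}\left(1-\frac{q_*}{\mu}\right)^{-\mu}>1 ,
\end{equation}
and as $\gamma\to0$
\begin{equation}\label{Cmu}
1-q_*(\gamma)\sim C_\mu\gamma^\mu,\qquad C_\mu=\frac1e\left(\frac{\mu}{\mu-1}\right)^{\mu}.
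\end{equation}
\end{enumerate}}

The decoder in Proposition 1 is the Bayesian one. At weak noise it can be replaced by the decoder of \cite{F} without changing the constant.

\medskip
\noindent{\bf Proposition 2}: {\it Let $\mu>1$ and $C>C_\mu$. For every sufficiently small $\gamma>0$ there is an odd degree $d$, of order $\gamma^{1-\mu}$, with the following property. For $\Phi(t)=t^d$ and any fixed signal, with probability tending to one as $N\to\infty$, every global minimizer $\x\in\Sp$ of $|\z-V(\x)|^2$ satisfies
\[ 1-(\x,\s)^2\le|\x-\s|^2\le C\gamma^\mu . \]}

Now suppose that an eavesdropper also knows the key, but listens at a higher noise level $\gamma_E$. Define
\begin{equation}\label{T}
T(q,\delta)=\sup_{0<t<1}\frac{\Phi_{q,\delta}(t)}{1-h(t)}-1 .
\end{equation}
Since $1-h(t)\sim t^2/(2\mu)$ as $t\to0$, this is finite exactly when $\delta\ge2$. The next statement describes, up to its boundary, the set of qualities and noise levels for which the eavesdropper's overlap can be made to vanish.

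\medskip
\noindent{\bf Proposition 3}: {\it Let $\mu>1$.
\begin{enumerate}
\item[(i)] Let $q\in(0,1)$, $2\le\delta\le\theta(q)$ and $0<p\le1$. The covariance $p\,\Phi_{q,\delta}$ gives $\liminf Q_N(\gamma)\ge q$ for all $\gamma<p\,S(q,\delta)$, and $Q_N(\gamma_E)\to0$ for all $\gamma_E>p\,T(q,\delta)$.
\item[(ii)] Conversely, suppose that an encryption has $\limsup Q_N(\gamma)=Q>0$ and $Q_N(\gamma_E)\to0$. Then there are $q\ge Q$, $\delta$ and $p$ as in (i) with $\gamma=p\,S(q,\delta)$ and $\gamma_E\ge p\,T(q,\delta)$.
\item[(iii)] There is $\gamma_0(\mu)>0$ such that, for $\gamma<\gamma_0(\mu)$ and any $\gamma_E>\gamma$, the supremum (\ref{qstar}) is unchanged by the requirement $Q_N(\gamma_E)\to0$.
\end{enumerate}}

\subsubsection{The place of the linear-quadratic family}

Let $\mu>1$. From (\ref{twodeg}),
\[
S(q,1)=\frac{(1-q)(\mu-q)}{q},\qquad S(q,2)=(1-q)(2\mu-1-q).
\]
The function $\rho$ is increasing, and solving $\rho=1$ and $\rho=2$ locates the first two regimes of Proposition 1. Linear encryption is optimal if and only if $\gamma\ge\mu-1$. Purely quadratic encryption is optimal for
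\[
\tfrac{\mu}{2}\left(3\mu-\sqrt{9\mu^2-8\mu}\right)-1\ \le\ \gamma\ \le\ \mu-1 .
\]
So the two extreme members of the family studied in \cite{F} are the best of all encryptions in adjacent ranges of noise. At weaker noise higher degrees are needed. By Lemma 3.1 below, the distortion of every linear-quadratic encryption is at least $(1+o(1))\gamma/(2\mu-2)$ as $\gamma\to0$, to be compared with (\ref{Cmu}).

For example, take $\mu=2$ and $\gamma=\Gamma(0.99)\approx0.086$. The distortion is about $0.074$ for linear encryption and $0.042$ for quadratic encryption. The optimum is $0.01$, with degrees 9 and 10, and Shannon's limit is about $0.0063$.

For $\Phi(t)=t^2$, Proposition 2.1 below shows that the limiting quality is zero exactly when $\gamma\ge2\mu-1$. In the units of \cite{F}, where $\hat\gamma=\gamma/2$, this is the threshold $\hat\gamma_c=\mu-\frac12$ predicted there for least squares. Hence no decoder can pass that threshold.

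\subsubsection{Remarks on the method}

Section 2 expresses the limit of $Q_N$ through a minimization over one real variable. This formula is the spherical counterpart of the replica-symmetric formula of \cite{B1}. Rigorous results of this kind are known for linear and generalized linear models \cite{RP,BKMMZ}, but those do not cover fields with an arbitrary $N$-dependent covariance, so we give a proof. It combines established ideas: adding observations one at a time \cite{RP}, a Gaussian side channel \cite{GSV,EM}, and a Hamilton--Jacobi equation \cite{M,DM}.

Section 3 optimizes over the covariance. Among power series with nonnegative coefficients and a given value and slope at $q$, one is pointwise smallest, and it has at most two consecutive degrees. It therefore uses the least power and is also the most favourable for secrecy. A similar concentration on two adjacent degrees is familiar in the design of low-density parity-check codes \cite{CRU}. The two terms in (\ref{Gamma}) have different origins. The degree $\lceil\rho\rceil$ is the best one locally, while $\theta$ is the largest mean degree at which the solution correlated with the signal still dominates the uncorrelated one.

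Proposition 2 is proved in the Appendix by a separate geometric argument. There $C_\mu$ appears again, as the ratio of the geometric mean to the harmonic mean of the Marchenko--Pastur law.

\section{Statistical Mechanics of the optimal decoder}

\subsection{General setting}

We first identify the possible limits of $\Phi_N$. By Schoenberg's theorem \cite{Sch}, $\Phi_N=\sum_{n\ge0}c_{n,N}G_{n,N}$ with $c_{n,N}\ge0$ and $\sum_nc_{n,N}=\Phi_N(1)$. Here
\[ G_{n,N}(t)=\E\,\big(t+i\xi\sqrt{1-t^2}\big)^n \]
are the normalized Gegenbauer polynomials, and $\xi$ is a coordinate of a uniform unit vector in $\mathbb{R}^{N-1}$. For $|t|\le t_0<1$ and $|\xi|\le\frac12$, the modulus of $t+i\xi\sqrt{1-t^2}$ is at most some $t_1<1$, so its $n$-th power differs from $t^n$ by at most $nt_1^{n-1}|\xi|$. Since $\xi\to0$ in probability, $G_{n,N}(t)-t^n\to0$ uniformly in $n$ and $|t|\le t_0$. By a diagonal argument, every subsequence has a further subsequence along which
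\begin{equation}\label{limit}
\Phi_N(1)\to P\le1,\qquad \Phi_N(t)\to\Phi(t)=\sum_{n\ge0}c_nt^n\quad\text{locally uniformly on }(-1,1),
\end{equation}
with $c_n\ge0$ and $\Phi(1):=\sum_nc_n\le P$.

\medskip
\noindent{\bf Proposition 2.1}: {\it Assume (\ref{limit}). Let $q_-(\gamma)$ and $q_+(\gamma)$ be the smallest and the largest minimizers on $[0,1)$ of
\begin{equation}\label{F}
F_\gamma(t)=\frac{\gamma+P-\Phi(t)}{h(t)} .
\end{equation}
Then $q_-(\gamma)\le\liminf Q_N(\gamma)\le\limsup Q_N(\gamma)\le q_+(\gamma)$.}

\medskip
Minimizers exist because $F_\gamma(t)\to\infty$ as $t\to1$. As $1/h$ is strictly increasing and $F_{\gamma'}=F_\gamma-(\gamma-\gamma')/h$, we have
\begin{equation}\label{mono}
q_-(\gamma')\ge q_+(\gamma)\qquad\text{for }\gamma'<\gamma .
\end{equation}
So the minimizer is unique for all but countably many $\gamma$. The quality $Q_N$ is non-increasing in $\gamma$, since a decoder may add noise, and limits of minimizers of $F_{\gamma'}$ as $\gamma'\to\gamma$ minimize $F_\gamma$. It is therefore enough to prove the Proposition when the minimizer is unique. We may also pass to subsequences freely.

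Let $\y_r=r\sqrt N\,\s+\mathbf B_r$, $r\ge0$, where $\mathbf B$ is an independent Brownian motion in $\mathbb{R}^N$. Let $\D_{m,r}$ denote the data $(V_k,z_k)_{k\le m}$ and $(\y_u)_{u\le r}$, where $m\ge0$ is now arbitrary. The posterior law of $\s$ is the Gibbs measure $\la\cdot\ra_{m,r}$ with partition function
\[
\mathcal Z_{m,r}=\int_\Sp\exp\Big\{-\frac1{2\gamma}\sum_{k\le m}\big(z_k-V_k(\x)\big)^2+\sqrt N(\y_r,\x)\Big\}\,d\x ,
\]
where $d\x$ is the uniform probability measure. We write $R_{ab}=(\x^a,\x^b)$ for the overlaps of independent samples. Given the data, $\s$ is one more such sample. For each integer $j\ge1$ the quantity $\E\la R_{12}^j\ra_{m,r}=\E|\la\x^{\otimes j}\ra_{m,r}|^2$ is the second moment of a martingale in $r$, so it is non-decreasing in $r$.

Let $I_N(m,r)$ be the mutual information between $\s$ and $\D_{m,r}$, and let $q_N(m,r)=\E\la R_{12}\ra_{m,r}$. The identity between the derivative of the mutual information and the mean square error \cite{GSV} gives $\partial_rI_N=\frac N2(1-q_N)$. If $(V_0,z_0)$ is a fresh observation and $H$ denotes differential entropy, then
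\begin{equation}\label{Delta}
\Delta_N(m,r):=I_N(m+1,r)-I_N(m,r)=H(z_0\,|\,V_0,\D_{m,r})-\tfrac12\ln(2\pi e\gamma).
\end{equation}
This increment lies in $[0,\frac12\ln(1+1/\gamma)]$ and is non-increasing in $m$. Along a subsequence, therefore, $N^{-1}I_N(\lfloor\nu N\rfloor,r)$ converges to a Lipschitz function $f(\nu,r)$ on $[0,\infty)^2$ which is non-decreasing and concave in each variable.

For $m=0$ the posterior mean is parallel to $\y_r$, and $(\s,\y_r)/|\y_r|\to\sqrt{r/(1+r)}$ in probability. Hence $q_N(0,r)\to r/(1+r)$ and $f(0,r)=\frac12\ln(1+r)$. Using the right derivative, set
\[ q(\nu,r)=1-2\,\partial_r^+f(\nu,r). \]
This function is right-continuous in $r$. It takes values in $[0,1)$, because $f(\nu,\cdot)$ is concave and unbounded.

\subsection{Adding one observation}

Put $\psi(t)=\frac12\ln\big(1+[P-\Phi(t)]/\gamma\big)$. On $[0,1]$ this function is continuous, concave and non-increasing.

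\medskip
\noindent{\bf Lemma 2.2}: {\it Let $r>0$ be a point where $f(\nu,\cdot)$ is differentiable, and let $m=\lfloor\nu N\rfloor$ and $q=q(\nu,r)$. Then $\E\la(R_{12}-q)^2\ra_{m,r}\to0$ and $\Delta_N(m,r)\to\psi(q)$.}

\medskip
\noindent{\bf Proof}: We first show that $\mathrm{Var}\ln\mathcal Z_{m,u}=O(N)$ for fixed $u$. By isotropy we may fix $\s$. By Jensen's inequality, removing the $k$-th observation changes $\ln\mathcal Z$ by at most $\la(z_k-V_k(\x))^2\ra'/(2\gamma)$, where the Gibbs measure $\la\cdot\ra'$ omits that observation. This has bounded second moment, since $z_k-V_k(\x)$ is Gaussian with variance at most $\gamma+4$ and is independent of $\la\cdot\ra'$. Also $\ln\mathcal Z$ is $\sqrt N$-Lipschitz in $\mathbf B_u$. The Efron--Stein and Gaussian Poincar\'e inequalities give the bound.

Let $\ba_u$ and $\mathsf C_u$ be the mean and the covariance matrix of $\la\cdot\ra_{m,u}$. The innovation process $\mathbf W$, defined by $d\mathbf W=d\y-\sqrt N\ba\,du$, is a Brownian motion. It\^o's formula gives
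\[
d\ba=\sqrt N\,\mathsf C\,d\mathbf W,\qquad
d\ln\mathcal Z=\tfrac N2\left(1+|\ba|^2\right)du+\sqrt N(\ba,d\mathbf W).
\]
The first identity implies $\int_0^\infty\E\,\Tr\mathsf C_u^2\,du\le1/N$. The second implies that $\int_r^{r+\epsilon}|\ba_u|^2du$ has variance $O(1/N)$.

Put $\omega=q_N(m,r+\epsilon)-q_N(m,r)$. Then $\E|\ba_u-\ba_r|^2\le\omega$ for $u\in[r,r+\epsilon]$. Comparing $|\ba_u|^2$ with its average over this interval, we get, uniformly on the interval,
\[ \E\big||\ba_u|^2-q_N(m,r)\big|=O(\sqrt\omega)+o(1). \]
Since $\la R_{12}^2\ra=\Tr(\ba\ba^T+\mathsf C)^2\le|\ba|^4+3(\Tr\mathsf C^2)^{1/2}$, monotonicity in $u$ gives
\[
\E\la R_{12}^2\ra_{m,r}\le\frac1\epsilon\int_r^{r+\epsilon}\E\la R_{12}^2\ra_{m,u}\,du\le q_N(m,r)^2+O(\sqrt\omega)+o(1).
\]
By concavity, $q_N(m,r)\to q$ and $\limsup_N\omega\le q(\nu,r+\epsilon)-q$. Letting $\epsilon\to0$ proves the first claim.

By (\ref{Delta}), $\Delta_N=-\frac12-\E\ln X$, where $X=\la e^{-(z_0-V_0(\x))^2/2\gamma}\ra\in(0,1]$. The moment $\E X^n$ is the expectation of a bounded continuous function of the covariance matrix of $V_0(\s),V_0(\x^1),\dots,V_0(\x^n)$. The diagonal entries of this matrix tend to $P$. Since $q<1$, the other entries tend to $\Phi(q)$ in probability. Put $v=P-\Phi(q)$. It follows that $X$ converges in law to
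\[
\E_{g'}\exp\Big\{-\frac{(\sqrt{\gamma+v}\,g-\sqrt v\,g')^2}{2\gamma}\Big\}=\sqrt{\frac{\gamma}{\gamma+v}}\;e^{-g^2/2},
\]
with $g,g'$ independent standard Gaussians. By Jensen's inequality as above, $\E\ln^2X$ is bounded, so $\Delta_N\to\psi(q)$. \hfill$\Box$

\medskip
The Lemma and the concavity of $I_N$ in $m$ give
\begin{equation}\label{super}
f(\nu',r)\le f(\nu,r)+(\nu'-\nu)\,\psi\big(q(\nu,r)\big)\qquad\text{for all }\nu,\nu',r\ge0 .
\end{equation}
Indeed, for given $\nu$ this holds for all $r$ outside a countable set, and then for all $r$ by right-continuity.

\subsection{The variational formula}

Let $U(t)=-\frac12[t+\ln(1-t)]$, and define on $\mathbb{R}^2$ the concave Lipschitz function
\[
f^*(\nu,r)=\min_{0\le t<1}\left\{\nu\psi(t)+\tfrac r2(1-t)+U(t)\right\}.
\]
For $r\ge0$ one has $f^*(0,r)=\frac12\ln(1+r)=f(0,r)$. We claim that for every $\mu>0$
\begin{equation}\label{MI}
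f(\mu,0)=f^*(\mu,0)=\min_{0\le t<1}\ \frac\mu2\ln\frac{F_\gamma(t)}{\gamma}.
\end{equation}
The second equality is the identity $1/h=e^{2U/\mu}$.

For the upper bound, fix $t\in[0,1)$ and put $c=-2\psi'(t)\ge0$. By (\ref{super}) and the concavity of $\psi$, almost everywhere
\[
\partial_\nu f-c\,\partial_rf=\psi(q)-\tfrac c2(1-q)\le\psi(t)-\tfrac c2(1-t).
\]
Integrate along the segment from $(0,c\mu)$ to $(\mu,0)$. This is justified by integrating along almost every upward translate and using continuity. We obtain
\[
f(\mu,0)\le f^*(0,c\mu)-\tfrac{c\mu}2(1-t)+\mu\psi(t)\le U(t)+\mu\psi(t).
\]

For the lower bound, let $\phi$ be a mollification of $f^*$ with $|\phi-f^*|\le\epsilon$. Almost everywhere the gradient of $f^*$ has the form $(\psi(t),\frac{1-t}2)$. So Jensen's inequality gives $\partial_\nu\phi\le\psi(\bar t)$, where $\bar t=1-2\partial_r\phi\in[0,1]$. For $\eta,\eta'>0$ the function $f-\phi+\eta\nu+\eta'r$ attains its minimum on $[0,\mu]\times[0,\infty)$, since $\phi$ grows only logarithmically in $r$. Suppose that $\nu>0$ at a minimum point. The right derivative in $r$, and the left derivative in $\nu$ together with (\ref{super}), then give
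\[
q(\nu,r)\le\bar t+2\eta',\qquad \psi\big(q(\nu,r)\big)\le\partial_\nu^-f\le\psi(\bar t)-\eta .
\]
As $\psi$ is non-increasing and uniformly continuous, this is impossible once $\eta'$ is small enough in terms of $\eta$. So the minimum is attained at $\nu=0$, and it is at least $-\epsilon$. Evaluating at $(\mu,0)$ and letting $\eta,\epsilon\to0$ proves (\ref{MI}).

\subsection{Removing the side channel}

Suppose that $F_\gamma$ has a unique minimizer $q$. By (\ref{MI}), $f(\cdot,0)$ is differentiable at $\mu$ with derivative $\psi(q)$. Hence $\Delta_N(M,0)\to\psi(q)$ by concavity, and $\psi(q(\mu,0))=\psi(q)$ by (\ref{super}). If $\Phi$ is not constant, $\psi$ is strictly decreasing, so $q(\mu,0)=q$. If $\Phi$ is constant, (\ref{super}) gives $f(\nu,r)=\nu\psi+f(0,r)$, so again $q(\mu,0)=0=q$.

Apply Lemma 2.2 at points $r\downarrow0$ and use the monotonicity of the moments in $r$. This gives $\limsup\E\la R_{12}^{2j}\ra_{M,0}\le q^{2j}$ for all $j$, and so
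\begin{equation}\label{upper}
|R_{12}|\le q+o(1)\quad\text{in probability under }\E\la\cdot\ra_{M,0}.
\end{equation}
Let $\mathsf A=\la\x\x^T\ra_{M,0}$. The best decoder is a top eigenvector of $\mathsf A$, so $Q_N=\E\lambda_{\max}(\mathsf A)$. Since $\Tr\mathsf A^2=\la R_{12}^2\ra$, we get $\limsup Q_N\le q$.

For the lower bound we may assume $q>0$, so that $\Phi$ is not constant. The difference $\Delta_N(M,0)-\Delta_N(M,r)$ is the expected relative entropy of the law of $z_0$ given $(V_0,\D_{M,r})$ with respect to its law given $(V_0,\D_{M,0})$. It tends to zero when $N\to\infty$ and then $r\downarrow0$ through points of differentiability. By Pinsker's inequality, so does the mean square of the total variation distance between the two laws. The variable $z_0$ is Gaussian with variance at most $1+\gamma$, so truncating it shows that the two conditional means become close in $L^2$. In other words,
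\[
\E\big(\la V_0\ra_{M,r}-\la V_0\ra_{M,0}\big)^2=\E\la\Phi_N(R_{12})\ra_{M,r}-\E\la\Phi_N(R_{12})\ra_{M,0}
\]
tends to zero in the same iterated limit. Therefore $\E\la\Phi_N(R_{12})\ra_{M,0}\to\Phi(q)$. Now $\Phi(t)\le\Phi(|t|)$ and $\Phi$ is strictly increasing on $[0,1)$, so (\ref{upper}) forces $|R_{12}|\to q$ in probability.

Along a subsequence the array $(R_{ab})_{a\ne b}$ converges in law. By the Dovbysh--Sudakov theorem \cite{Pa}, the limit is the array of inner products of independent samples from a random probability measure on a separable Hilbert space. By continuity, almost surely $|(\mathbf v,\mathbf v')|=q$ for all $\mathbf v,\mathbf v'$ in the support of that measure, including $\mathbf v=\mathbf v'$. Equality in the Cauchy--Schwarz inequality shows that the support lies in a pair $\{\pm\mathbf v\}$. Consequently $\E\,\Tr\mathsf A^3=\E\la R_{12}R_{23}R_{31}\ra\to q^3$, while $\Tr\mathsf A^2\to q^2$ in probability. Since $\Tr\mathsf A^3\le\lambda_{\max}\Tr\mathsf A^2$, we get $\liminf Q_N\ge q$. This proves Proposition 2.1.

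\section{Analysis of the variational problem}

Subtracting $c_0$ from both $\Phi$ and $P$ does not change $F_\gamma$, so we assume $\Phi(0)=0$. Differentiation gives
\begin{equation}\label{Fprime}
F_\gamma'(t)=\frac{t\,[\gamma-\Sigma(t)]}{\mu(1-t)h(t)},\qquad
\Sigma(t)=\frac{\mu(1-t)}{t}\,\Phi'(t)+\Phi(t)-P .
\end{equation}

\subsection{Reduction to two consecutive degrees}

\noindent{\bf Lemma 3.1}: {\it Suppose that $q\in(0,1)$ minimizes $F_\gamma$. Put $\delta=q\Phi'(q)/\Phi(q)$ and $P_*=\Phi(q)\,\ell_\delta(1/q)$. Then $1\le\delta\le\theta(q)$, $0<P_*\le P$, and
\begin{equation}\label{comp}
\Phi\ge P_*\Phi_{q,\delta}\ \text{ on }[0,1],\qquad \gamma+P-P_*=P_*\,S(q,\delta).
\end{equation}
In particular $\gamma\le S(q,\delta)$. If $P_*=P$, then $\Phi=P\,\Phi_{q,\delta}$.}

\medskip
\noindent{\bf Proof}: Since $q>0$, $\Phi$ is not identically zero. By (\ref{Fprime}), the condition $F_\gamma'(q)=0$ reads
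\[ \gamma+P=\Phi(q)\,(1+\kappa\delta), \]
which is the identity in (\ref{comp}). Given this condition, the inequality $F_\gamma(q)\le F_\gamma(0)$ is equivalent to $\kappa\delta\le h(q)(1+\kappa\delta)$, that is, to $\delta\le\theta(q)$.

Let $D$ be a random positive integer which equals $n$ with probability $c_nq^n/\Phi(q)$. Then $\E D=\delta$ and $\Phi(t)=\Phi(q)\,\E(t/q)^D$. For $y\ge0$ the sequence $n\mapsto y^n$ is convex, so it lies above the affine function that agrees with it at $d=\lfloor\delta\rfloor$ and $d+1$. Thus $\E y^D\ge\ell_\delta(y)$, which is the inequality in (\ref{comp}). At $t=1$ it gives $P_*\le\Phi(1)\le P$. For $y=1/q$ the convexity is strict, so $P_*=P$ forces $D\in\{d,d+1\}$. \hfill$\Box$

\medskip
The Lemma used only stationarity at $q$ and comparison with $t=0$. For the two-degree covariances that we need, these conditions are also sufficient.

\medskip
\noindent{\bf Lemma 3.2}: {\it Let $\mu>1$ and $q\in(0,1)$. Then $\theta(q)>2$. Let $\delta=1$ or $2\le\delta\le\theta(q)$, and take $\Phi=\Phi_{q,\delta}$, $P=1$ and $\gamma=S(q,\delta)$. Then $\gamma>0$. The set of minimizers of $F_\gamma$ is $\{q\}$ if $\delta<\theta(q)$, and is $\{0,q\}$ if $\delta=\theta(q)$.}

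\medskip
\noindent{\bf Proof}: The quantity $\mu(1/h-1)=\mu(e^{2U/\mu}-1)$ decreases with $\mu$. Comparing with $\mu=1$ gives $\theta\ge q^2/(e^{-q}-1+q)>2$.

Differentiating $\Sigma$ term by term, we find
\[
\Sigma'(t)=\mu(1-t)\sum_n n\,c_n\,t^{n-3}\,\big[n-2-\rho(t)\big].
\]
For $\Phi_{q,\delta}$ this has the sign of
\begin{equation}\label{sign}
d-2+\frac{\beta t}{1+\beta t}-\rho(t),\qquad \beta=\frac{(d+1)c_{d+1}}{d\,c_d}\ge0 .
\end{equation}
If $\delta=1$ it is negative. Otherwise $d\ge2$. Since $\rho(t)=\frac t\mu+\frac{\mu-1}{\mu}\frac t{1-t}$, the expression (\ref{sign}) is then strictly concave, is nonnegative at $t=0$, and tends to $-\infty$ as $t\to1$. In both cases there is $t_0\in[0,1)$ such that $\Sigma$ increases strictly on $(0,t_0)$ and decreases strictly on $(t_0,1)$.

By the computation in Lemma 3.1, $\Sigma(q)=\gamma$ and $F_\gamma(q)\le F_\gamma(0)$, with equality exactly when $\delta=\theta$. If $q\le t_0$, then $F_\gamma$ would increase strictly on $[0,q]$ by (\ref{Fprime}), a contradiction. So $q>t_0$, and $\gamma=\Sigma(q)>\Sigma(1)=0$. Thus $F_\gamma$ increases strictly on a (possibly empty) initial interval, decreases strictly from there to $q$, and increases strictly after $q$. \hfill$\Box$

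\subsection{The optimal degree: proof of Proposition 1}

On each interval $[d,d+1]$ the function $S(q,\cdot)$ is a ratio of affine functions, hence strictly monotone or constant. Moreover
\[
S(q,d+1)-S(q,d)=q^d\,(1-q)\,\kappa(q)\,[\rho(q)-d].
\]

If $\mu\le1$, then $\rho<1$, and Lemma 3.1 gives $\gamma\le S(q,1)=(1-q)(\mu-q)/q$ for every positive minimizer $q$. The right-hand side decreases on $(0,\mu)$ and is not positive afterwards. For $\Phi(t)=t$ and $P=1$ we have $\Sigma(t)=S(t,1)$, so the only minimizer is the root of $S(q,1)=\gamma$. With Proposition 2.1 this settles the case $\mu\le1$.

From now on $\mu>1$. The formula for the differences shows that
\[ \Gamma(q)=\max_{1\le\delta\le\theta(q)}S(q,\delta), \]
and that $\delta_*$ is the only maximizer when $\rho(q)$ is not an integer. In particular $\Gamma$ is continuous. It tends to $\infty$ as $q\to0$, because $\Gamma\ge S(q,1)$. It tends to $0$ as $q\to1$, because $1+\Gamma\le1+\kappa\theta=1/(1-h)$. Note that $\delta_*=1$ or $2\le\delta_*\le\theta$, so Lemma 3.2 applies to $\delta_*$.

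\subsubsection{Monotonicity of $\Gamma$}

Fix $q'\in(0,1)$, and suppose that the maximum of $\Gamma$ over $[q',1)$ is attained at some $q>q'$. Take $\gamma=\Gamma(q)$ and $\Phi=\Phi_{q,\delta_*(q)}$. Put $\lambda=(1-q)/(1-q')<1$ and $\tau(t)=1-\lambda+\lambda t$, so that $\tau(q')=q$. The polynomial $\Phi\circ\tau$ has nonnegative coefficients and unit power. Its functional (\ref{F}) is
\[
\widetilde F_\gamma(t)=F_\gamma(\tau(t))\left[\lambda\,e^{(1-\lambda)(1-t)}\right]^{1/\mu}.
\]
By Lemma 3.2 the first factor is minimal at $q'$. The second factor has negative derivative. Hence $\min_{[0,1)}\widetilde F_\gamma<\min_{[0,q']}\widetilde F_\gamma$, and this strict inequality persists for some $\gamma'>\gamma$. Lemma 3.1 then yields $q''>q'$ with $\Gamma(q'')\ge\gamma'>\Gamma(q)$, a contradiction. So the maximum over $[q',1)$ is attained only at $q'$, and $\Gamma$ is strictly decreasing.

\subsubsection{Optimality and uniqueness}

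Take any encryption, and a subsequence along which $Q_N(\gamma)$ tends to its upper limit $Q$ and (\ref{limit}) holds. If $Q>0$, Proposition 2.1 provides a minimizer $q\ge Q$, and Lemma 3.1 gives $\gamma\le\Gamma(q)$. Hence $Q\le\Gamma^{-1}(\gamma)$. Conversely, let $\gamma<\Gamma(q)$. By Lemma 3.2 and (\ref{mono}), the covariance $\Phi_{q,\delta_*(q)}$ has $q_-(\gamma)\ge q$, so $\liminf Q_N(\gamma)\ge q$. This proves (i). When $\delta_*(q_*)<\theta(q_*)$, as in the linear and quadratic regimes, the minimizer in Lemma 3.2 is unique and a fixed covariance attains $q_*$ itself.

Suppose now that $Q_N(\gamma)\to q_*$. For any subsequential limit (\ref{limit}) the minimizer $q$ above must equal $q_*$. Equality then holds throughout
\[
\gamma\le\gamma+P-P_*=P_*S(q,\delta)\le S(q,\delta)\le\Gamma(q)=\gamma .
\]
So $P=P_*=1$, and in particular the constant term that we subtracted was zero. If $\rho(q_*)$ is not an integer, also $\delta=\delta_*$. The last statement of Lemma 3.1 gives (ii).

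\subsubsection{Comparison with Shannon's limit}

Take $q=q_*$ and $\Phi=\Phi_{q,\delta_*(q)}$, and put $v=\gamma+1-\Phi(q)$. Stationarity and the convexity of $\Phi$ give
\[ qv/\mu=(1-q)\Phi'(q)\le1-\Phi(q)=v-\gamma , \]
so $v\ge\gamma/(1-q/\mu)$. On the other hand, $F_\gamma(q)\le F_\gamma(0)$ says that $v\le(1+\gamma)h(q)$. Combining the two inequalities and taking the $\mu$-th power gives (\ref{gap}).

Let $u=1-q\to0$. Then $h\sim(eu)^{1/\mu}$, so $u=o(h)$. Also $\theta\sim h/(\mu u)$ and $\rho\sim(\mu-1)/(\mu u)$. Therefore $\delta_*=\theta$ for all $q$ close to one. Since $q^{-\theta}\le\ell_\theta(1/q)\le q^{-\theta-1}$, we have $\ell_\theta(1/q)=1+h/\mu+o(h)$, and
\[
\Gamma(q)=\frac{1}{(1-h)\,\ell_\theta(1/q)}-1\sim\frac{\mu-1}{\mu}\,(eu)^{1/\mu}.
\]
Solving for $u$ gives (\ref{Cmu}). Proposition 1 is proved.

\subsection{The eavesdropper: proof of Proposition 3}

The point $t=0$ minimizes $F_{\gamma_E}$ if and only if
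\begin{equation}\label{zero}
\Phi(t)\le(\gamma_E+P)\,[1-h(t)]\qquad\text{for all }t\in[0,1).
\end{equation}
For $\Phi=p\,\Phi_{q,\delta}$ and $P=p$ this means $\gamma_E\ge p\,T(q,\delta)$. Multiplying $\Phi$, $P$ and the noise variance by one constant does not change the minimizers. So (i) follows from Lemma 3.2, (\ref{mono}) and Proposition 2.1.

For (ii), note that $\gamma_E>\gamma$. Pass to a subsequence along which $Q_N(\gamma)\to Q$ and (\ref{limit}) holds. By Proposition 2.1, $F_\gamma$ has a minimizer $q\ge Q$, and (\ref{zero}) holds. Take $\delta$ and $P_*$ from Lemma 3.1. Then (\ref{comp}) and (\ref{zero}) give $P_*T(q,\delta)\le\gamma_E+P-P_*$. In particular $T$ is finite, so $\delta\ge2$. Moreover
\[
\frac{T(q,\delta)}{S(q,\delta)}\le\frac{\gamma_E+P-P_*}{\gamma+P-P_*}\le\frac{\gamma_E}{\gamma}.
\]
So $p=\gamma/S(q,\delta)\le1$ has the required properties.

For (iii), take $\gamma$ so small that $\delta_*=\theta$ near $q_*(\gamma)$. For such $q$, Lemma 3.2 shows that $0$ minimizes $F_{\Gamma(q)}$ for the covariance $\Phi_{q,\theta(q)}$, so $T(q,\theta)\le\Gamma(q)=S(q,\theta)$. If $q<q_*$ is close enough to $q_*$, then $\gamma<\Gamma(q)<\gamma_E$, and (i) applies with $p=1$.

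\section{Appendix: the least-square decoder at weak noise}

Here we prove Proposition 2. We use the following standard facts \cite{BS} about an $M\times(N-1)$ matrix $G$ with independent standard Gaussian entries, for $\mu>1$. The spectrum of $G^TG/N$ converges to the Marchenko--Pastur law $\pi_\mu$, its extreme eigenvalues converge to $(\sqrt\mu\pm1)^2$, and
\[
\int\frac{d\pi_\mu(\lambda)}{\lambda}=\frac1{\mu-1},\qquad
\Lambda:=\int\ln\lambda\,d\pi_\mu(\lambda)=\mu\ln\mu-(\mu-1)\ln(\mu-1)-1 .
\]
Thus $C_\mu=e^\Lambda/(\mu-1)$. Fix $C'\in(C_\mu,C)$, and then fix $\epsilon>0$ so that
\begin{equation}\label{eps}
\Lambda_\epsilon:=\int\ln(\lambda+\epsilon)\,d\pi_\mu(\lambda)<\ln[(\mu-1)C'].
\end{equation}
Choose an odd $d\sim\gamma^{1-\mu}/[(\mu-1)C']$ and put $L=\ln d$, so that $\gamma L\to0$. The field $V_k(\x)$ is the inner product of $\x^{\otimes d}$ with a standard Gaussian tensor.

Below, $N\to\infty$ first and $\gamma\to0$ afterwards, and $o(\cdot)$ refers to this iterated limit. For each fixed small $\gamma$, the estimates hold with probability tending to one. The letters $c,K$ denote positive constants independent of $N$ and $\gamma$. Let $\exp_\x$ be the exponential map of $\Sp$, and let $A_\x$ be the differential of $V$ on the tangent space at $\x$. For fixed $\x$ it has the law of $\sqrt d\,G$.

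\medskip
\noindent{\it Two uniform estimates.} Simultaneously for all $\x\in\Sp$ and all tangent vectors $\w$,
\begin{gather}
|V(\exp_\x\w)-V(\x)-A_\x\w|\le Kd\sqrt{NL}\,|\w|^2,\label{taylor}\\
\ln\det\left(A_\x^TA_\x/(dN)+\epsilon\mathbf 1\right)\le N(\Lambda_\epsilon+o(1)).\label{det}
\end{gather}

To prove (\ref{taylor}), consider the second derivative of $(\mathbf u,V)$ at $\x$ along the geodesic with unit velocity $\mathbf e$, where $\mathbf u\in\mathbb{R}^M$ is a unit vector. This is a Gaussian process in $(\mathbf u,\x,\mathbf e)$. Its variance is the fourth derivative of $\cos^dt$ at $t=0$, namely $3d^2-2d$. Its canonical metric is at most $Kd^3$ times the Euclidean one. Dudley's entropy bound and Gaussian concentration \cite{V} bound its supremum by
\[ K\int_0^{4d}\sqrt{N\ln(Kd^3/\eta)}\,d\eta\le Kd\sqrt{NL}. \]
Taylor's formula then gives (\ref{taylor}).

To prove (\ref{det}), note that $G\mapsto\ln\det(G^TG/N+\epsilon\mathbf 1)$ is $\epsilon^{-1/2}$-Lipschitz in the Frobenius norm. For fixed $\x$ it therefore exceeds its mean $N(\Lambda_\epsilon+o(1))$ by $N^{3/4}$ with probability at most $\exp(-\epsilon N^{3/2}/2)$. When all tensor entries are at most $N$ in modulus, the left-hand side of (\ref{det}) is Lipschitz in $\x$ with a constant polynomial in $N$, for fixed $d$. A union bound over a net of size $\exp(O_d(N\ln N))$ completes the proof.

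\medskip
\noindent{\it Minimizers near the signal.} Let $\w_0=(A_\s^TA_\s)^{-1}A_\s^T\bb$. The facts quoted above give
\[
|\w_0|^2=\frac{(1+o(1))\,\gamma}{(\mu-1)d}=(C'+o(1))\gamma^\mu,\qquad
|\bb-A_\s\w_0|^2=(\mu-1+o(1))\gamma N .
\]
For $|\w|\le K\sqrt{\gamma/d}$ the right-hand side of (\ref{taylor}) is $O(\gamma\sqrt{NL})=o(\sqrt{\gamma N})$. Testing with $\exp_\s\w_0$ we get
\begin{equation}\label{Emin}
E_{\min}:=\min_{\x\in\Sp}|\z-V(\x)|^2\le(\mu-1+o(1))\gamma N .
\end{equation}
Let $r_0=c_0/\sqrt{dL}$, with $c_0$ a sufficiently small constant. Since $|A_\s\w|\ge c\sqrt{dN}|\w|$, estimate (\ref{taylor}) gives $|V(\exp_\s\w)-V(\s)|\ge\frac c2\sqrt{dN}|\w|$ for $|\w|\le r_0$.

Suppose that $\x=\exp_\s\w$ is a global minimizer with $|\w|\le r_0$. Then $|V(\x)-V(\s)|\le2|\bb|$, so $|\w|\le K\sqrt{\gamma/d}$. By (\ref{taylor}) and (\ref{Emin}),
\[
|\bb-A_\s\w_0|^2+|A_\s(\w-\w_0)|^2=|\bb-A_\s\w|^2\le(\mu-1+o(1))\gamma N .
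\]
Hence $|\w-\w_0|=o(\sqrt{\gamma/d})$, and $|\x-\s|^2\le|\w|^2=(C'+o(1))\gamma^\mu$, as required.

\medskip
\noindent{\it There are no other global minimizers.} Let $Y$ be the integral of $e^{-|\z-V(\x)|^2/2\gamma}\,d\x$ over the points at geodesic distance more than $r_0/2$ from $\s$. We claim that
\begin{equation}\label{Yup}
\frac2N\ln Y\le\mu\ln\gamma-\mu+o(1).
\end{equation}
Put $t=(\x,\s)$, $\varphi=t^d/(1+\gamma)$ and $v=(1+\gamma)(1-\varphi^2)$. A Gaussian integration gives
\[
\E\big[e^{-|\z-V(\x)|^2/2\gamma}\,\big|\,\z\big]=(\gamma/v)^{M/2}\exp\left\{-(1-\varphi)^2|\z|^2/(2v)\right\}.
\]
For $|t|\le1-d^{-1/2}$ we have $\varphi=o(1)$. Since $|\z|^2=M(1+o(1))$, the right-hand side is then $(\gamma/e)^{M/2}e^{o(N)}$.

The rest of the domain has measure at most $(2d^{-1/2})^{(N-1)/2}$. On it $1-t^d\ge c/L$, because $d$ is odd and $t\le\cos(r_0/2)$. The unconditional mean of the integrand there is
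\[ \left[\frac{\gamma}{2\gamma+2-2t^d}\right]^{M/2}\le(K\gamma L)^{M/2}. \]
As $L^\mu d^{-1/2}\to0$, this part is negligible. Markov's inequality, applied to the two parts, proves (\ref{Yup}).

Now suppose that a global minimizer $\x$ lies at distance more than $r_0$ from $\s$. Put $\mathsf H=A_\x^TA_\x+\epsilon dN\mathbf 1$, and consider the ellipsoid $(\w,\mathsf H\w)\le2\gamma N$ in the tangent space at $\x$. On it $|\w|^2\le2\gamma/(\epsilon d)=o(r_0^2)$. So $\exp_\x$ maps it injectively into the domain of $Y$, with Jacobian $e^{-o(N)}$. Stationarity gives $A_\x^T(\z-V(\x))=0$, and then (\ref{taylor}) gives, on the ellipsoid,
\[
|\z-V(\exp_\x\w)|^2\le E_{\min}+(\w,\mathsf H\w)+o(\gamma N).
\]
The ellipsoid carries at least half the mass of $\mathcal N(\mathbf 0,\gamma\mathsf H^{-1})$, and the area of $\Sp$ is $(2\pi e/N)^{N/2}e^{o(N)}$. Therefore
\[
Y\ge e^{-E_{\min}/2\gamma-o(N)}\,(2\pi\gamma)^{N/2}\,(\det\mathsf H)^{-1/2}\,(2\pi e/N)^{-N/2}.
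\]
Inserting (\ref{det}), (\ref{Emin}) and the value of $d$, we obtain
\[
\frac2N\ln Y\ge-\mu+\ln\frac\gamma d-\Lambda_\epsilon-o(1)
=\mu\ln\gamma-\mu+\ln[(\mu-1)C']-\Lambda_\epsilon-o(1).
\]
By (\ref{eps}) this contradicts (\ref{Yup}) for small $\gamma$. Proposition 2 is proved.

\end{document}
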